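# The Limits of Leasing-Fee Regulation among Competing and Cooperating Service Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Chen, Lotfi and Sarkar, a mobile network operator (MNO) acquires spectrum, leases part of it to a virtual operator (MVNO) at an externally set quadratic fee, and then competes with it for end users (EUs). Other fee functions were left open. We determine, up to constant factors, how far other fees can improve their measure of EU benefit. We require one deterministic fee rule to serve markets of all sizes whose spectrum costs differ by a factor of up to $K$. The loss of a rule is its worst-case ratio to a rule tailored to the market. When the MNO's static advantage $\Delta$ lies in $[0,1)$, the least loss has order $K^{1/4}$ for convex fees, $K^{1/5}$ for arbitrary nondecreasing fees, $K^{1/6}$ for menus of such fees, and $\sqrt{1+\ln K}$ for fees that also depend on the MNO's holdings. The quadratic fee attains the first order, and selling spectrum in geometrically growing blocks attains the second. We also find all four orders for $-1<\Delta<0$, and extend some of the bounds to non-uniform EUs and non-quadratic costs.

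**Index Terms.** Spectrum leasing, virtual operators, access regulation, sequential games, worst-case analysis.

## I. Introduction

### A. Motivation and Overview

An MNO that leases spectrum to an MVNO strengthens a competitor. Chen, Lotfi and Sarkar [1] study this tension between the two service providers (SPs) in a sequential game. The MVNO pays $sI_F^2$ for $I_F$ units of spectrum, and $s$ may be set by a regulator. The benefit to EUs is measured by the *EU-resource-cost*, the spectrum obtained per unit of access fee. Their computations favor a low $s$, and they list non-convex fee functions as an open direction [1, Section VI].

In a single known market, a different fee can gain only a constant factor (Remark 1). In practice a rule may have to cover many licence areas, and it may be written before demand and spectrum prices are known. We ask how well any rule can do in that situation.

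The difficulty comes from a distinctive feature of [1]. Competition depends on the *fraction* of the MNO's spectrum that the MVNO leases. The MNO therefore has two reasons to acquire spectrum: to earn leasing fees, and to dilute the MVNO's fraction. The first requires high fees. The second works only while the MVNO keeps leasing, which requires low fees.

### B. Contribution

Let the market size be arbitrary and let the spectrum cost vary by a factor $K$. For the base case of [1] with $|\Delta|<1$, pure strategies and deterministic rules, we prove matching lower and upper bounds for every entry below. The constants may depend on $\Delta$.

| Least loss | $-1<\Delta\le-\frac13$ | $-\frac13<\Delta<0$ | $0\le\Delta<1$ |
|---|---|---|---|
| Convex schedules | $K^{1/2}$ | $K^{1/4}$ | $K^{1/4}$ |
| Nondecreasing schedules | $K^{1/4}$ | $K^{1/4}$ | $K^{1/5}$ |
| Menus of schedules | $\sqrt{1+\ln K}$ | $\sqrt{1+\ln K}$ | $K^{1/6}$ |
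| Fees indexed to MNO holdings | $\sqrt{1+\ln K}$ | $\sqrt{1+\ln K}$ | $\sqrt{1+\ln K}$ |

First, we consider a single schedule (Section II). The quadratic fee of [1] has optimal order among convex schedules, and block pricing has optimal order among all nondecreasing ones. Beating the order $K^{1/4}$ forces cooperation to vanish where spectrum is cheapest.

Second, we let the MNO choose from a menu (Section III), and we let the fee depend on its holdings (Section IV). The latter achieves the best order of any rule together with almost full cooperation.

Finally, we consider other EU distributions, unequal transaction costs and other cost exponents (Section V).

### C. Positioning vis-a-vis the State-of-the-Art

The game, its pricing equilibrium and the metrics come from [1]. Its sequel [2] lets the SPs bargain, and finds that the MNO then acquires minimal spectrum in the base case. Neither paper optimizes over fee functions.

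Regulation under unknown cost goes back to Baron and Myerson [3], who use a prior. Guo and Shmaya [4] minimize worst-case regret, and Bergemann, Heumann and Morris [5] optimize a worst-case ratio, as we do. In those works the regulator deals directly with one firm. Here it can reward investment only through the voluntary purchases of a competitor.

Dilution is a form of raising a rival's costs [6]. The idea of indexing access charges to investment appears in Henriques [7] and Sauer [8], who show that it can outperform fixed charges. Our addition is its worst-case order and its separation from every nondecreasing non-indexed schedule. The factor $1+\ln K$ and the envelope argument behind it are familiar from robust pricing [9].

To our knowledge, the polynomial lower bounds and the constructions that match them are new.

## II. Base Case

### A. Model

The MNO acquires $I=I_L>0$ units of spectrum at cost $\gamma I^2$. The MVNO leases $y=I_F\in[0,I]$, and $t=y/I$ is the *degree of cooperation*. We omit the arbitrarily small floor on $I$ used in [1].

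A mass $9N$ of EUs is spread uniformly over $[0,1]$, so [1] has $N=1/9$. The EU at $\xi$ obtains $v^L-p_L-t\xi$ from the MNO and $v^F-p_F-(1-t)(1-\xi)$ from the MVNO, and joins the better one. Each subscriber costs its SP $c\ge0$. Put
$$\Delta=v^L-v^F\in(-1,1),\qquad a=1-\Delta,\qquad b=2+\Delta .$$

For every $(I,y)$, the equilibrium access fees and market shares are [1, Theorem 1 and Appendix D]
$$p_F-c=n_F=\frac{a+t}{3},\qquad p_L-c=n_L=\frac{b-t}{3}.$$
Let $S$ be the leasing fee paid. Up to additive constants, the payoffs are
$$\pi_F=Ng(t)-S,\qquad \pi_L=P-\gamma I^2,\qquad P=S-Nh(t).$$
Here $g(t)=2at+t^2$ is the MVNO's gain from leasing and $h(t)=2bt-t^2$ is the harm to the MNO. Note that
$$h(t)-g(t)=2t(1+2\Delta-t).\tag{1}$$
Thus $g\le h$ on $[0,1]$ exactly when $\Delta\ge0$. The EU-resource-cost is
$$E=\frac{y}{p_F}+\frac{I-y}{p_L}.$$

### B. The sequential game framework

Fix $K\ge1$. A *market* is a pair $(N,\gamma)$ with $N>0$ and $1/K\le\gamma\le1$.

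**Definition 1.** A *schedule* is a nondecreasing function $S:[0,\infty)\to[0,\infty]$ with $S(0)=0$. An *indexed fee* is any function $S(y,I)\in[0,\infty]$ with $S(0,I)=0$. A *menu* is a set of fees from which the MNO picks one. All of these are called *rules*.

The regulator fixes a rule knowing $\Delta$, $c$ and $K$, but not the market. The SPs know the market and play as follows.

- **Stage 1:** The MNO chooses $I$, and a fee if the rule is a menu.
- **Stage 2:** The MVNO chooses $y$.
- **Stages 3 and 4:** Access fees and subscriptions are determined as above.

We consider subgame perfect Nash equilibria (SPNE) in pure strategies.

**Definition 2.** Let $E^{\rm opt}(N,\gamma)$ be the supremum of $E$ over all rules and their SPNE in the market $(N,\gamma)$. The *loss* $\mathcal L$ of a rule is the supremum of $E^{\rm opt}/E$ over all markets and all SPNE under that rule. It is infinite if some market has no SPNE.

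We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $\Delta$ and $c$. We write $X\asymp Y$ if also $Y\lesssim X$.

### C. The SPNE outcome

**Theorem 1.** *The least loss among convex schedules is $\asymp K^{1/4}$ if $-1/3<\Delta<1$, and $\asymp K^{1/2}$ if $-1<\Delta\le-1/3$. The schedule $S(y)=2y^2$ attains both orders.*

**Theorem 2.** *The least loss among all schedules is $\asymp K^{1/5}$ if $0\le\Delta<1$, and $\asymp K^{1/4}$ if $-1<\Delta<0$. These orders are attained by the block schedule*
$$S(y)=18q^{2k}\qquad\text{for } q^k<y\le q^{k+1},\ k\in\mathbb Z,$$
*with $q=q_0K^{1/5}$ and $q=q_0K^{1/4}$ respectively, where $q_0$ depends only on $\Delta$.*

Expensive markets force the fee to be comparable to the acquisition cost at regularly recurring amounts. Cheap markets need large amounts to be available at a low unit price, so that there is something to dilute. The unit price of a convex schedule never falls, whereas that of a block schedule falls along every step.

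The sign of $\Delta$ matters because of (1). When $\Delta<0$, full leasing raises the joint subscription revenue. The MNO may then prefer to collect a flat fee and stop investing.

**Corollary 1.** *Let $|\Delta|<1$ and let a schedule have finite loss $\mathcal L$. In every market with $\gamma=1/K$, every SPNE has $t\lesssim\mathcal L^4/K$.*

In the computations of [1], high cooperation accompanies high EU-resource-cost. Corollary 1 shows that the two conflict when one schedule must serve many markets.

**Remark 1.** The proof of Lemma 1(3) below and the convexity of $g-h$ give $\gamma I^2\le(3+2|\Delta|)N$ under every rule. The quadratic fee gives $sI^2\ge(2-\Delta)N$ for every $s>\gamma$ [1, Theorem 1]. So in a known market with $\Delta=0$, no rule yields more than $\sqrt{3/2}$ times the spectrum obtained as $s\downarrow\gamma$.

### D. SPNE Analysis

With $m=1-|\Delta|$ and $M=6$, the functions $g$ and $h$ have the following property.

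**(R)** $g(0)=h(0)=0$, and all difference quotients of $g$ and $h$ lie in $[m,M]$, where $0<m\le1\le M$.

Unless a statement mentions the base case, we use only (R) and the fact that access fees lie between two positive constants, so that $E\asymp I$. We also allow the acquisition cost $\gamma I^\rho$ for any fixed $\rho>1$. Constants may then depend on $m$, $M$, $\rho$ and the bounds on the access fees. The base case has $\rho=2$.

**Stage 2.** We begin with the MVNO's replies.

**Lemma 1.** *Let $y=tI$ be a best reply to $I$.*

1. *Under any rule, the fee paid is at most $Ng(t)$, and $|P|\le MNt$.*
2. *Under a schedule, $\min\{S(I/2),\,mN/2\}\le P+Nh(1)\le (M/m)S(I)$.*
3. *Under any rule, an SPNE outcome has $\gamma I^\rho\le P+Nh(1)\le MN$.*

*Proof.* (1) Compare $y$ with $0$, and use (R).

(2) We have $P+Nh(1)=S(y)+N(h(1)-h(t))$. If $t\ge1/2$, the first term is at least $S(I/2)$. Otherwise the second is at least $mN/2$. Comparing $y$ with $I$ gives $mN(1-t)\le S(I)-S(y)$, which yields the upper bound.

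(3) The MNO obtains at least $-Nh(1)-\gamma I'^\rho$ from any $I'$. Letting $I'\to0$ gives the first inequality. For the second, part (1) gives $P+Nh(1)\le N(g(t)+h(1)-h(t))\le MN$. ∎

**Stage 1.** Define the *guarantee* $\varepsilon$ of a rule as the infimum of $\gamma I^\rho/N$ over all markets and SPNE. Set $\varepsilon=0$ if some market has no SPNE. By Lemma 1, $\varepsilon\le M$.

**Lemma 2.** *Under $S(y)=sy^\rho$ with $s>\gamma$, an SPNE exists, and every SPNE has $\rho sI^\rho\ge mN$. Consequently every rule has $\mathcal L\asymp\varepsilon^{-1/\rho}$.*

*Proof.* If $\rho sI^\rho<mN$, then $S(I)-S(tI)<mN(1-t)$ for all $t<1$, so the MVNO leases everything. On this open range $\pi_L=(s-\gamma)I^\rho-Nh(1)$ is strictly increasing, so no SPNE lies there. Existence follows from Lemma 4 in Appendix A.

Taking $s=2\gamma$ and using Lemma 1(3) gives $E^{\rm opt}\asymp(N/\gamma)^{1/\rho}$. Since $E\asymp I$, the last claim follows. ∎

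Call $x>0$ an *anchor* of a schedule if $S(x)\ge(m/M)x^\rho$. The next lemma records the opposing demands of expensive and cheap markets.

**Lemma 3.** *Let a schedule have guarantee $\varepsilon>0$.*

1. *It has an anchor, and $S(y)\gtrsim\varepsilon y^\rho$ for all $y>0$.*
2. *For every $x>0$ there is $y\ge x$ with*
$$\frac{S(y)}{y}\lesssim\frac{x^{\rho-1}}{\varepsilon^\rho K}.\tag{2}$$

*In particular, $0<S(y)<\infty$ for all $y>0$.*

*Proof.* (1) Take an SPNE of the market $(y^\rho/M,1)$. By Lemma 1(2) and (3), its $I$ is an anchor, and $\varepsilon y^\rho/M\le I^\rho\le y^\rho$. Hence $S(y)\ge S(I)\ge m\varepsilon y^\rho/M^2$.

(2) Take an SPNE of the market with $\gamma=1/K$ and $N=(8Mx)^\rho/(\varepsilon^{\rho+1}K)$. The guarantee gives $I\ge8Mx/\varepsilon$.

Deviating to $I/2$ would save the MNO at least $\gamma I^\rho/2\ge\varepsilon N/2$. So $P$ at $I$ exceeds $P$ at $I/2$ by at least $\varepsilon N/2$. By Lemma 1(1), the reply to some $I'\in\{I,I/2\}$ has $t\ge\varepsilon/(4M)$. This reply $y=tI'$ satisfies $y\ge\varepsilon I/(8M)\ge x$ and
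$$\frac{S(y)}y\le\frac{MN}{I'}\le\frac{\varepsilon N}{4x}=\frac{(8M)^\rho x^{\rho-1}}{4\varepsilon^\rho K}.\qquad∎$$

**Proposition 1.** *Every schedule has $\mathcal L\gtrsim K^{1/(\rho^2+1)}$. Every convex schedule has $\mathcal L\gtrsim K^{1/\rho^2}$.*

*Proof.* We may assume $\varepsilon>0$. Take an anchor $x$, and $y\ge x$ as in (2). Monotonicity and Lemma 3(1) give
$$S(y)\ge S(x)^{1-1/\rho}S(y)^{1/\rho}\gtrsim x^{\rho-1}\varepsilon^{1/\rho}y .$$
With (2), this yields $\varepsilon^{\rho+1/\rho}K\lesssim1$. If $S$ is convex, then $S(y)/y\ge S(x)/x\gtrsim x^{\rho-1}$, so $\varepsilon^\rho K\lesssim1$. Now apply Lemma 2. ∎

*Proof of Corollary 1.* Lemmas 3(1) and 1(1) give $\varepsilon t^2I^2\lesssim Nt$. Since $I^2\ge\varepsilon KN$, we obtain
$$t\lesssim\frac1{\varepsilon^2K}\asymp\frac{\mathcal L^4}{K}.\qquad∎\tag{3}$$

The next three propositions are proved in Appendix B. For general $\rho$, the block schedule charges $Aq^{k\rho}$ on $(q^k,q^{k+1}]$, where $A=2\cdot3^\rho$.

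**Proposition 2.** *There is a constant $q_0\ge2$ such that the block schedule with $q\ge q_0$ has $\mathcal L\lesssim q$ in each of two cases: (i) $g\le h$ and $K\le q^{\rho^2+1}$; (ii) $\rho=2$ and $K\le q^4$.*

**Proposition 3.** *The schedule $2y^\rho$ has $\mathcal L\lesssim K^{1/\rho}$. It has $\mathcal L\lesssim K^{1/\rho^2}$ if $g\le h$, and also in the base case with $\Delta>-1/3$.*

**Proposition 4.** *In the base case with $\Delta<0$, every schedule has $\mathcal L\gtrsim K^{1/4}$. If $\Delta\le-1/3$, every convex schedule has $\mathcal L\gtrsim K^{1/2}$.*

Theorem 1 follows from Propositions 1, 3 and 4. Theorem 2 follows from Propositions 1, 2 and 4, together with (1).

## III. Menus of Schedules

The MNO knows the market, so the regulator might let it select the schedule. Whether this removes the polynomial loss depends on which SP the EUs favor. We prove in Appendix C:

**Theorem 3.** *In the base case, the least loss among menus of schedules is $\asymp K^{1/6}$ if $0\le\Delta<1$, and $\asymp\sqrt{1+\ln K}$ if $-1<\Delta<0$.*

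A negative $\Delta$ is the harder case for a single schedule and the easier one for a menu. When $\Delta<0$, leasing creates a surplus, and a menu can hand it to the MNO in small steps as a reward for investment. When $\Delta\ge0$, the MNO wants to shut the MVNO out. It can do so cheaply by picking a schedule intended for a larger market.

## IV. Fees Indexed to the MNO's Holdings

We now let the fee depend on $I$ as well as $y$. We prove in Appendix D:

**Theorem 4.** *In the base case with $|\Delta|<1$:*

1. *Every rule has $\mathcal L\gtrsim\sqrt{1+\ln K}$.*
2. *For every $\lambda\ge1+\ln K$, the indexed fee*
$$S(y,I)=2I^2e^{-\lambda}\big(e^{\lambda y/I}-1\big)\tag{4}$$
*has $\mathcal L\lesssim\sqrt\lambda$. In every market, all its SPNE satisfy*
$$1-t\le\frac1\lambda\ln\frac{12K\lambda}{1-|\Delta|}.$$

Take $\lambda$ to be a large constant multiple of $1+\ln K$. The loss then has optimal order, and the degree of cooperation is at least $0.99$ in every market. Indexing therefore removes the conflict in Corollary 1.

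## V. Generalization: Other EU Distributions and Costs

**Theorem 5.** *Suppose that subscription revenues depend on spectrum only through $t$ and satisfy (R). Suppose that access fees lie between two positive constants, and that spectrum costs $\gamma I^\rho$ with $\rho>1$. Then, with constants depending on these data:*

1. *Every schedule has $\mathcal L\gtrsim K^{1/(\rho^2+1)}$, and every convex schedule has $\mathcal L\gtrsim K^{1/\rho^2}$.*
2. *Both orders are attained if $g\le h$.*
3. *The least loss among all rules is $\asymp(1+\ln K)^{1/\rho}$.*

Parts (1) and (2) follow from Propositions 1–3. Part (3) is proved in Appendix D. The following examples are verified in Appendix E.

**Proposition 5.** *Let the EUs have a positive, continuously differentiable, log-concave density $f$ on $[0,1]$. Let the transaction costs be $c_L,c_F\ge0$, and put $\Delta'=\Delta-c_L+c_F$. If $-1/f(0)<\Delta'<1/f(1)$, then Stage 3 has a unique interior equilibrium for every $t$, and it satisfies the assumptions of Theorem 5. If also $f$ is symmetric about $1/2$ and $\Delta'\ge0$, then $g\le h$.*

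## VI. Conclusions and Future Research Directions

When one rule must serve many markets, the quadratic fee of [1] is optimal among convex schedules up to constants. For $0\le\Delta<1$, non-convex schedules reduce the exponent of the loss only from $1/4$ to $1/5$, and menus reduce it only to $1/6$. A fee that also depends on the MNO's holdings removes the polynomial loss.

Three questions remain.

1. Our constants are not optimized and are not uniform in $\Delta$. Ranking the rules for a moderate $K$ needs sharper estimates.
2. Fees that depend only on $y$ but are not monotone are covered only by the logarithmic lower bound.
3. We have not treated several MNOs, or the outside-option model of [1], in which spectrum raises demand directly.

## Appendix A: On the Existence of an SPNE

Call a Stage 1 move together with a best reply an *admissible pair*. Suppose that every Stage 1 move has a best reply and that $\pi_L$ attains its maximum over admissible pairs. Then an SPNE exists: play a maximizing pair, and use arbitrary best replies elsewhere.

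**Lemma 4.** *Let the rule be a block schedule, or a finite continuous fee with $S(I,I)\to0$ as $I\to0$. If some admissible pair has $\pi_L>-Nh(1)$, then an SPNE exists.*

*Proof.* Under a continuous fee, the MVNO chooses $t\in[0,1]$. Under a block schedule, it equivalently chooses $z\in\{0\}\cup\{q^k:k\in\mathbb Z\}$ with $S(z)\le MN$, pays $S(z)$, and leases $\min\{z,I\}$. In both cases its choice set is compact and the payoffs are jointly continuous. So best replies exist and the admissible pairs form a closed set.

Since $P\le MN$, we have $\pi_L\to-\infty$ as $I\to\infty$. The upper bound in Lemma 1(2) did not use monotonicity, and it gives $\limsup\pi_L\le-Nh(1)$ as $I\to0$. The maximum is therefore attained. ∎

## Appendix B: Proofs for a Single Schedule

### Proof of Proposition 2

By Lemma 1(2), choosing $I=3q^k$ gives
$$\pi_L+Nh(1)\ge\min\{Aq^{k\rho},\,mN/2\}-\gamma3^\rho q^{k\rho}.\tag{5}$$
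This is positive for very negative $k$, so an SPNE exists.

Call the powers of $q$ *block sizes*, and put $s=Aq^{-\rho}$. A block size $z$ costs $sz^\rho$. Suppose that some SPNE has
$$\gamma I^\rho\le\eta Nq^{-\rho}.\tag{6}$$
We derive a contradiction when $\eta$ is a small enough constant and $q_0$ a large enough one. This gives $\varepsilon\ge\eta q^{-\rho}$, as required. The implicit constants below depend on neither $\eta$ nor $q$.

The scaling $(I,y,N)\mapsto(qI,qy,q^\rho N)$ multiplies both payoffs by $q^\rho$ and preserves (6). We may therefore assume $1<I\le q$. Then $S(I)=A$, and
$$\gamma q^\rho\le\eta N/I.\tag{7}$$

**Step 1: $N$ is bounded.** Consider the deviation to $3q$. Its cost is at most $Aq^\rho/2$, and by (7) it is also at most $mN/4$. From (5) and Lemma 1(2),
$$\tfrac12\min\{Aq^\rho,\,mN/2\}\le MA/m .$$
For large $q_0$ this forces $N\le N_0:=4AM/m^2$.

**Step 2: a diluting deviation.** Let $z\le I$ be a block size, put $\tau=z/I$, and suppose that the SPNE has
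$$P\le-mN\tau/2.\tag{8}$$
Let the MNO deviate to
$$I'=\max\Big\{\frac{4MI}m,\ \frac{2MN}{s(qz)^{\rho-1}}\Big\}.$$
Every amount above $z$ has unit price at least $s(qz)^{\rho-1}\ge2MN/I'$. By Lemma 1(1), the MVNO therefore leases at most $z$. The new degree of cooperation is at most $m\tau/(4M)$, so $P$ rises by at least $mN\tau/4$.

If $z\ge1$, then $I'\lesssim q$ by Step 1. By (7), the deviation costs $\lesssim\eta N/I\le\eta N\tau$, and so it is profitable. Hence (8) can hold only for $z<1$.

**Step 3: case (i).** Let $z$ be the largest block size with $z\le I$ and $sz^{\rho-1}\le mN/(2I)$. Leasing $z$ gives the MVNO at least $mN\tau/2$. Since $g\le h$, we have $P\le-\pi_F$, so (8) holds.

By Step 2, $z<1$, and hence $qz\le1<I$. Maximality of $z$ now gives $s(qz)^{\rho-1}>mN/(2I)$. Thus $I'=4MI/m$. Also, by (6) and $\gamma\ge q^{-\rho^2-1}$,
$$\tau^{\rho-1}>\frac{mNq}{2AI^\rho}\ge\frac{m\gamma q^{\rho+1}}{2A\eta}\ge q^{-\rho(\rho-1)}.$$
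So $\tau\ge q^{-\rho}$. By (6), the deviation costs $\lesssim\eta Nq^{-\rho}\le\eta N\tau$. It is profitable, a contradiction.

**Step 4: case (ii).** Now (6) gives $I^2\le\eta Nq^2$. Therefore
$$I\le\sqrt{\eta N_0}\,q,\qquad s\le\frac{A\eta N}{I^2}\le\frac{mN}{2I}.$$
Leasing one unit gives the MVNO at least $mN/(2I)$. Leasing at most $1/q$ gives at most $MN/(qI)$, which is smaller. Within a step of the schedule, more spectrum is strictly better. So the MVNO leases either $1$ or $I$.

If it leases $1$, then $P=s-Nh(1/I)\le-mN/(2I)$. This is (8) with $z=1$, which Step 2 excludes. Hence it leases $I$, and $Ng(1)-A\ge mN/(2I)$.

Let the MNO deviate to $I'=q/t'$, where $t'=1-m/(4MI)\ge3/4$. The MVNO's options are as follows.

- Leasing $q$ gives at least $mN/(4I)$.
- Leasing an amount in $(1,q)$ costs the same and gives less.
- Leasing at most $1$ gives at most $MN/q$, which is less than $mN/(4I)$ for small $\eta$.
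- Leasing more than $q$ costs at least $Aq^2>MN_0$, which gives a negative payoff.

So it leases $q$ and still pays $A$. Thus $P$ rises by $N(h(1)-h(t'))\ge m^2N/(4MI)$. By (7), the deviation costs at most $2\gamma q^2\le2\eta N/I$. It is profitable, a contradiction. ∎

### Proof of Proposition 3

Put $w=I^\rho/N$. By Lemma 2, an SPNE exists and every SPNE has $w\ge m/(2\rho)$. So $\varepsilon\gtrsim1/K$, which is the first claim.

Every best reply satisfies $2wt^\rho\le Mt$. Choosing $w=\gamma^{1/\rho-1}$ therefore gives $t\lesssim\gamma^{1/\rho}$ at cost $N\gamma^{1/\rho}$. Hence every SPNE has $-P\le-\pi_L\lesssim N\gamma^{1/\rho}$. It suffices to show that every SPNE also has
$$-P\gtrsim Nw^{-1/(\rho-1)},\tag{9}$$
because then $\gamma w\gtrsim\gamma^{1/\rho}\ge K^{-1/\rho}$.

Suppose that $g\le h$, and put $t_0=(m/(2\rho w))^{1/(\rho-1)}\le1$. Then
$$-P\ge\pi_F\ge N(mt_0-2wt_0^\rho)=Nm(1-1/\rho)t_0,$$
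which gives (9).

In the base case, the reply is $t=1$ if $2w\le1+a$, and $t=a/(2w-1)$ otherwise. In both cases $2wt\le a+t$ and $t\gtrsim1/w$. So
$$-P/N\ge t(2b-a-2t)\ge(1+3\Delta)t,$$
which gives (9) for $\Delta>-1/3$. ∎

### Proof of Proposition 4

We may assume $\varepsilon>0$.

**Part A: arbitrary schedules.** Put $d=-\Delta>0$, so that $g(1)=3+2d$ and $h(1)=3-2d$. We must show $\varepsilon^2K\lesssim1$, and may assume that $\varepsilon^2K$ exceeds a large constant.

We claim that for every $u>0$ there is $v$ with
$$\frac d3u\le v\le u,\qquad \frac{S(v)}v\le\frac{S(u)}u,\qquad S(v)\le\Big(1-\frac d3\Big)S(u).\tag{10}$$

Take an SPNE of the market with $N=S(u)/3$ and $\gamma=1/K$. Let $v=tu$ be the MVNO's reply to the move $I=u$. Comparing $v$ with $u$ gives $Ng(t)-S(v)\ge2dN$. Hence $t\ge d/3$. Since $g$ is convex,
$$S(v)\le N\big(t(3+2d)-2d\big)\le3Nt=tS(u).$$

By (3) and Lemma 1(1), the MNO's equilibrium payoff is $\lesssim N/(\varepsilon^2K)$. By Lemma 3(1), the move $u$ costs $u^2/K\lesssim N/(\varepsilon K)\lesssim N/(\varepsilon^2K)$. This move is not a profitable deviation, so $S(v)-Nh(t)\le dN$ once $\varepsilon^2K$ is large. Thus $S(v)\le(3-d)N$, which completes (10).

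Now take an anchor $x$, and $y\ge x$ as in (2). Iterate (10) from $u_0=y$. Since $S(u_k)\to0$, the sequence eventually falls below $x$. Its last term $u_k\ge x$ satisfies $u_k<3x/d$. Therefore
$$\frac{S(y)}y\ge\frac{S(u_k)}{u_k}\ge\frac{d\,S(x)}{3x}\gtrsim x .$$
With (2), this gives $\varepsilon^2K\lesssim1$.

**Part B: convex schedules.** Now $4/3\le a<2$, and we must show $\varepsilon\lesssim1/K$. The schedule is continuous on $(0,\infty)$. By (2) and convexity, $S(y)/y^2$ is bounded. Put $\beta=2+1/K$. Then $\phi(y)=S(y)/y^\beta\to0$ as $y\to\infty$.

Take an anchor $x$ and put $\mu=\min_{[x,6x]}\phi>0$. Let $u$ be the first point of $[6x,\infty)$ with $\phi(u)=\mu$. Then $\phi\ge\mu$ on $[x,u]$, so
$$S(tu)\ge t^\beta S(u)\quad\text{for }\tfrac16\le t\le1 .$$
Also $\mu\ge S(x)/(6x)^\beta$, so
$$\frac{S(u)}{u^2}=\mu u^{\beta-2}\ge\frac{S(x)}{36x^2}\gtrsim1 .$$

Consider the market with $\gamma=1/K$ and $N=\beta S(u)/(2+2a)$. It satisfies
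$$u^2\lesssim N\le S(u),\qquad 1+a-2/K\le S(u)/N\le1+a .$$

The only best reply to $I=u$ is to lease everything. Indeed, for $1/6\le t<1$,
$$S(u)-S(tu)\le\tfrac\beta2(1-t^2)S(u)=N(1+a)(1-t^2)<N(g(1)-g(t)),$$
where the last gap equals $Na(1-t)^2$. For $t<1/6$ we have $g(t)<1$, so $N(g(1)-g(t))>N(1+a)\ge S(u)$.

Since $h(1)=5-2a$, the move $u$ earns the MNO at least $N(3a-4-C/K)$ for a constant $C$. If $\varepsilon\le C/K$, we are done. Otherwise an SPNE outcome $(I,t)$ satisfies
$$g(t)-h(t)\ge P/N>3a-4\ge0 .$$
The convex function $g-h$ equals $0$ at $t=0$ and $\frac49(3a-4)$ at $t=1/3$. So $t>1/3$.

If $tI\le u$, then $I\le3u$. Otherwise convexity and Lemma 1(1) give
$$\frac Nu\le\frac{S(u)}u\le\frac{S(tI)}{tI}\le\frac{6N}I .$$
In both cases $I\le6u$. Hence $\varepsilon\le36u^2/(KN)\lesssim1/K$. ∎

## Appendix C: Proof of Theorem 3

**Lower bounds.** For $\Delta<0$, use Theorem 4(1). Let $\Delta\ge0$ and $\varepsilon>0$. By Lemma 1, the schedule $S$ chosen in an SPNE of the market $(1,1)$ has an anchor $x$.

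Consider the market with $N=mx^2/(2M^2)$ and $\gamma=1/K$. There $S(x)\ge2MN$, so under $S$ the MVNO leases less than $x$. By choosing $S$ and $I=K^{1/3}x$, the MNO obtains at least $-(MN+x^2)K^{-1/3}$. Every admissible pair has $P\le0$, because $g\le h$. So an SPNE has $\gamma I^2\lesssim NK^{-1/3}$, and $\mathcal L\gtrsim K^{1/6}$.

**The schedules used.** The schedule $(x,\theta,r)$ is free up to $x$, charges $\theta x^2$ on $(x,x/r]$, and is infinite beyond $x/r$. For $r=0$ there is no cap. Put $\sigma=x/I$ and $X=\theta x^2/N$, so that
$$\frac{\gamma I^2}N=\frac{\gamma X}{\theta\sigma^2}.\tag{11}$$
Our menus contain all $x>0$, so the MNO chooses $X$ and $\sigma$ freely. If $\sigma\ge1$, then $\pi_L<-Nh(1)$. If $\sigma<1$, the MVNO either takes $t=\sigma$ for free, or pays and takes $t=\min\{1,\sigma/r\}$. The payoffs from both options are continuous in $(X,\sigma)$.

**Upper bound for $\Delta\ge0$.** Take $r=0$ and $\theta=(24/m)^3$. Put $\omega=(\gamma/\theta)^{1/3}\le m/24$. With $X=6$ and $\sigma=\omega$, the MVNO does not pay, and $\pi_L\ge-12N\omega$.

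Consider any admissible pair with $\pi_L\ge-12N\omega$. It has $\sigma<1$ and $P\le-\pi_F\le-Nm\sigma$. Hence $\sigma\le12\omega/m\le1/2$. If the MVNO does not pay, then $X\ge g(1)-g(\sigma)\ge m/2$. If it pays, then $X\ge h(1)-12\omega\ge m/2$. Thus (11) gives
$$\omega\lesssim\frac{\gamma I^2}N=\frac{\omega^3X}{\sigma^2}\le12\omega .$$
These bounds confine $(X,\sigma)$ to a compact subset of $(0,\infty)^2$, so an SPNE exists by Appendix A. They also give $\varepsilon\gtrsim K^{-1/3}$.

**Upper bound for $\Delta<0$.** Put $G=g(1)-h(1)=4|\Delta|$ and $n=\lceil\log_2 2K\rceil$. The menu consists of the schedules $(x,\theta_j,r_j)$ for $j=0,\dots,n$, where
$$r_j=\frac G{48}\Big(1+\frac jn\Big),\qquad \theta_j=\frac{20}{Gr_0^2}\,2^{j-n}.$$
Note that $g(r_j)\le G/4$.

If the MNO chooses index $j$, $\sigma=r_j$, and $X$ just below $g(1)-g(r_j)<5$, the MVNO pays. So every SPNE satisfies
$$\frac{\pi_L}N\ge G-g(r_j)-\frac{5\gamma}{\theta_jr_0^2}\qquad\text{for all }j.\tag{12}$$
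For $j=n$, the right side is at least $G/2$.

Admissible pairs with $\pi_L\ge NG/2$ exist, since paying is still a best reply at $X=g(1)-g(r_n)$. In each such pair the MVNO pays, $G/2\le X\le5$, $\sigma<1$, and (11) is at most $5$. So these pairs form a compact set, and an SPNE exists.

Let an SPNE use index $j$. By (11), $\gamma I^2/N\gtrsim\gamma/\theta_j$. Since the MVNO pays,
$$X\le g(t)-g(\sigma)\le g(t)-g(r_jt).$$
The function $g(t)-g(r_jt)-h(t)$ is convex. It equals $0$ at $t=0$ and $G-g(r_j)>0$ at $t=1$. Hence $\pi_L/N\le G-g(r_j)$.

If $j\ge1$, then (12) for $j-1$ gives
$$\frac{10\gamma}{\theta_jr_0^2}\ge g(r_j)-g(r_{j-1})\ge\frac{mr_0}n .$$
If $j=0$, then $\gamma/\theta_0\gtrsim2^n/K\ge1$. In both cases $\gamma I^2/N\gtrsim1/n$, so $\mathcal L\lesssim\sqrt n$. ∎

## Appendix D: Proofs of Theorems 4 and 5(3)

We assume only (R), and replace $I^2$ by $I^\rho$ in (4).

**Lower bound.** Let a rule have guarantee $\varepsilon>0$. Fix $N=1$ and an integer $n\ge1$, and put $\gamma_j=K^{-j/n}$ for $0\le j\le n$. Suppose that an SPNE at $\gamma_j$ pays the MNO $V_j$. At $\gamma_{j+1}$, the same outcome pays it at least $V_j+(1-K^{-1/n})\varepsilon$.

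Some SPNE at $\gamma_{j+1}$ pays at least as much as this outcome. To see this, take any SPNE at $\gamma_{j+1}$. If it pays less, let the MNO make its former move, and restore the MVNO's former reply to that one move. The result is an SPNE, because $\pi_F$ does not involve $\gamma$.

We thus obtain SPNE payoffs with $V_n\ge V_0+n(1-K^{-1/n})\varepsilon$. Lemma 1(3) gives $V_0\ge-h(1)$ and $V_n+\varepsilon\le M-h(1)$. Letting $n\to\infty$ yields $\varepsilon(1+\ln K)\le M$.

**Upper bound.** Put $w=I^\rho/N$. The derivative of $S/N$ with respect to $t$ is
$$\psi=2w\lambda e^{\lambda(t-1)},$$
and $S\le N\psi/\lambda$. At a best reply, $\psi\le M$ if $t>0$, and $\psi\ge m$ if $t<1$.

If $2w\lambda<m$, the only reply is $t=1$, and
$$\pi_L/N=\big(2(1-e^{-\lambda})-\gamma\big)w-h(1).$$
This is strictly increasing in $w$. So an SPNE exists by Lemma 4, and none lies in this range. Every SPNE therefore has $\psi\ge m$. Since $w\le MK$ by Lemma 1(3), it follows that
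$$1-t\le\lambda^{-1}\ln(2MK\lambda/m).$$

Put $\nu=1+M/m$, $C=(M/m)e^\nu$ and $\eta=m/(2C)$. Suppose that an SPNE has $\gamma w<\eta/\lambda$. From $\psi\ge m$ and $e^\lambda\ge1/\gamma$, we get $e^{\lambda t}\ge m/(2\eta)\ge e^\nu$. So $t\ge\nu/\lambda$.

Let the MNO deviate from $w$ to $Cw$, and let $t'$ be the reply. Either $t'=0$, or $Ce^{\lambda(t'-t)}\le M/m$. In both cases $t'\le t-\nu/\lambda$.

The MNO gains at least $Nm\nu/\lambda=N(m+M)/\lambda$ in subscription revenue. It loses at most $NM/\lambda$ in fees, and it spends at most $NC\eta/\lambda=Nm/(2\lambda)$ on spectrum. The deviation is profitable, a contradiction. Hence $\varepsilon\ge\eta/\lambda$, and Lemma 2 completes both bounds. ∎

## Appendix E: Proof of Proposition 5

Let $F$ be the distribution function. A log-concave density has log-concave $F$ and $1-F$ [10]. So $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing. Each SP's subscription revenue is also log-concave in its own positive margin, so the first-order conditions are sufficient.

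If the indifferent EU is at $\xi\in(0,1)$, these conditions give the margins $F(\xi)/f(\xi)$ and $(1-F(\xi))/f(\xi)$. Indifference then reads
$$H(\xi):=\xi+\frac{2F(\xi)-1}{f(\xi)}=\Delta'+1-t .$$
We have $H'\ge1$, $H(0)=-1/f(0)$ and $H(1)=1+1/f(1)$. So there is a unique solution $\xi(t)\in(0,1)$, and it has a continuous negative derivative on $[0,1]$.

Per unit mass of EUs, the revenues are $F^2/f$ and $(1-F)^2/f$. Their derivatives in $\xi$ are continuous, and are at least $F$ and at most $-(1-F)$ respectively. Compactness gives (R) and the bounds on the access fees.

If $f$ is symmetric, the joint revenue $(F^2+(1-F)^2)/f$ is nondecreasing in $|\xi-1/2|$. This distance increases with $|H(\xi)-1/2|=|\Delta'+1/2-t|$, which for $\Delta'\ge0$ is largest at $t=0$. The joint revenue is therefore largest at $t=0$, which means $g\le h$. ∎
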